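\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ZZ{\mathbb{Z}}
\def\LL{\mathcal{L}}
\def\EE{\mathcal{E}}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}

\title{Limits of distance and tree estimation from unmatched sequence lengths under the TKF91 model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Legried and Roch showed that, under the TKF91 model, the lengths of one gene in two species do not allow consistent estimation of their distance. We determine how far this impossibility extends when each species reports the lengths of $m$ genes, but not which gene has which length. The genes are independent and stationary, with common known rates and expected length $L-1\ge 1$. Up to constant factors, such data are worth
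\[
I=\min\Big\{m,\ \sqrt{L\log\big(e+m/\sqrt L\big)},\ L\Big\}
\]
observations. The optimal mean squared error for a distance of order one is of order $1/I$. The error exponent for telling two fixed trees apart is of order $I$. Binary trees of bounded depth, with edge lengths bounded above and below, can be recovered up to $\exp(\Theta(I))$ leaves and no further. In particular, consistent distance estimation is possible if and only if both $m$ and $L$ tend to infinity.
\end{abstract}

\section{Introduction}

When sequences evolve by insertions and deletions, their lengths carry information about the phylogeny. Under the TKF91 model~\cite{TKF}, Thatte~\cite{Thatte} showed that the joint distribution of the lengths at the leaves determines the tree and its scaled edge lengths. Xue, Legried and Fan~\cite{XLF} obtained a related result that does not need a stationary root.

Thatte also proposed to estimate distances from a single length per leaf when the sequences are long. Fan, Legried and Roch~\cite{FLR} proved that this cannot work. As the insertion rate $\lambda$ increases to the deletion rate $\mu$, the expected length diverges, yet the distributions of a pair of lengths at two different distances keep a positive overlap. The same authors later proved a similar result for $k$-mer counts under a substitution model~\cite{FLRk}.

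The obvious response is to use many genes. If we know which genes correspond to each other across species, then we have independent samples from an identifiable distribution, and the obstruction disappears. But this correspondence, known as orthology, is normally found by comparing the contents of the sequences. A method that uses lengths \emph{alone} sees only an unordered list of lengths for each species. Does the impossibility result of~\cite{FLR} survive for such data?

We answer this question up to constant factors, for $m$ independent genes with common known rates $\mu/2\le\lambda<\mu$ and no gain or loss of genes. Write $L=\mu/(\mu-\lambda)$. The impossibility persists for any number of genes if $L$ stays bounded, and for any $L$ if $m$ stays bounded. It then holds for every fixed pair of trees, so it is not confined to distance-based methods. When both $m$ and $L$ diverge it fails, and we construct an estimator with the optimal rate. There are three regimes. Each of the first $\sqrt L$ genes is worth about one observation. After that the information grows only like $\sqrt{L\log(m/\sqrt L)}$, until it saturates at order $L$.

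Two correlated lists whose pairing has been lost are called a \emph{broken sample}~\cite{DG}. They also arise when a diffusivity is inferred from two images of identical particles~\cite{CKKVZ}. The closest rigorous results that we know of are those of Bai and Hsing~\cite{BH} and of Jiao, Wu and Xu~\cite{JWX}, who determine when a broken sample from a fixed distribution can be told apart from two independent lists; \cite{JWX} also treats some distributions that vary with the sample size. Their results suggest the saturation at fixed $L$. Our problem is to compare two \emph{dependent} models, on a tree, uniformly as the correlation tends to one.

We borrow two ideas. The first is the cycle expansion of the second moment from~\cite{BH,JWX}, which we tilt in order to discount very long genes. The second is an inequality from stochastic thermodynamics, which bounds the Fisher information about time by the entropy production~\cite{KS,NH}.

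\bigskip

{\bf Organization.} Section~\ref{sec:defs} describes the model and the data. Section~\ref{sec:results} states the results and explains the idea of the proof, which is carried out in Section~\ref{sec:proof}.

\section{Basic definitions}
\label{sec:defs}

A TKF91 sequence consists of an immortal link followed by sites. Each site is deleted at rate $\mu$. Each site, and also the immortal link, creates a new site at rate $\lambda$. Substitutions do not affect the length. We measure time so that $\mu=1$, and throughout we let
\[
\tfrac12\le\lambda<1,\qquad \eps=1-\lambda,\qquad L=1/\eps .
\]

\begin{definition}[Length process]
The \textbf{length process} $(N_t)_{t\ge0}$ is the Markov chain on $\ZZ_+$ that jumps from $x$ to $x+1$ at rate $\lambda(x+1)$ and to $x-1$ at rate $x$. Its transition kernel is denoted by $P_t$ and its generator by $-A$.
\end{definition}

This chain is reversible with respect to $\gamma(x)=\eps\lambda^x$, which has mean $L-1$. Inner products and norms of functions are taken in $\ell^2(\gamma)$. For a polynomial or a finitely supported function $f$,
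\[
\EE(f):=\langle f,Af\rangle=\sum_{y\ge1}y\,\gamma(y)\,|f(y)-f(y-1)|^2 .
\]
By~\cite{KM}, the orthonormal polynomials $\phi_0=1,\phi_1,\dots$ of $\gamma$ form a basis of $\ell^2(\gamma)$, and
\begin{equation}\label{eq:spec}
A\phi_j=j\eps\,\phi_j,\qquad P_t(x,y)=\gamma(y)\sum_{j\ge0}e^{-j\eps t}\phi_j(x)\phi_j(y).
\end{equation}

Let $T$ be a finite tree with labeled leaves and positive edge lengths $t_e$. The length of a gene is drawn from $\gamma$ at the root and follows the length process along the edges, independently after each branching. By reversibility the position of the root is irrelevant. In particular, the two-leaf tree of height $h$ in~\cite{FLR} is a single edge of length $2h$.

\begin{definition}[Length histogram]
Run $m$ independent genes on $T$. The \textbf{histogram} $\eta_v$ at a vertex $v$ is the multiset of their $m$ lengths at $v$. The data are the histograms at the leaves.
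\end{definition}

Given the $m$ lengths at a vertex, the law of the histogram at a child does not depend on their order. So the histograms themselves form a reversible Markov chain on the tree. Let $\Gamma$ be its stationary law, and write its transition probabilities as $k_t(\eta,\zeta)\Gamma(\zeta)$. For $\eta=\{x_1,\dots,x_m\}$ and $\zeta=\{y_1,\dots,y_m\}$, summing over pairings gives
\begin{equation}\label{eq:perm}
k_t(\eta,\zeta)=k_t(\zeta,\eta)=\frac1{m!}\sum_{\sigma\in S_m}\prod_{i=1}^m\frac{P_t(x_i,y_{\sigma(i)})}{\gamma(y_{\sigma(i)})}.
\end{equation}

\bigskip

{\bf Setting.} Estimators may depend on $m$ and $\lambda$. We write $(\eta_t)_{t\ge0}$ for the stationary histogram chain, so that the data at two leaves at distance $t$ have the law $\LL_t$ of $(\eta_0,\eta_t)$. Entropy and relative entropy are denoted by $H$ and $\KL$. We use the chain rule and the data processing inequality~\cite{CT} freely. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise, and we have not tried to optimize them.

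\section{Main results}
\label{sec:results}

For $m\ge1$ and $\Lambda>0$, define
\[
I(m,\Lambda)=\min\Big\{m,\ \sqrt{\Lambda\log\big(e+m/\sqrt\Lambda\big)},\ \Lambda\Big\}.
\]
We have $I(m,\Lambda)\ge1$ when $\Lambda\ge1$. Checking the three terms separately also gives
\begin{equation}\label{eq:scale}
I(m,\Lambda)\le I(m,r\Lambda)\le r\,I(m,\Lambda)\qquad\text{for } r\ge1 .
\end{equation}
The first result bounds, from both sides, the overlap studied in~\cite{FLR}.

\begin{theorem}[Overlap between two trees]\label{T:overlap}
Let $T^1$ and $T^2$ be trees on the same leaves that assign different distances to some pair of leaves. Let $\LL^{(i)}$ be the law of the leaf histograms on $T^i$. There are $c,C>0$, depending only on the two trees, such that for all $m\ge1$ and $\lambda\in[1/2,1)$,
\[
e^{-C I(m,L)}\ \le\ 1-\|\LL^{(1)}-\LL^{(2)}\|_{TV}\ \le\ C e^{-c I(m,L)} .
\]
Hence the trees can be distinguished with probability tending to $1$ if and only if $m\to\infty$ and $\lambda\to1$.
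\end{theorem}

Since $I(1,L)=1$, the theorem of~\cite{FLR} is the case of one gene and two leaves. The second result gives the best possible accuracy for a distance.

\begin{theorem}[Optimal distance estimation]\label{T:rate}
There are universal $c,C>0$ such that for all $m\ge1$, $\lambda\in[1/2,1)$ and $\tau\in[1/L,L]$,
\[
\frac{c}{I(m,L/\tau)}\ \le\ \inf_{\hat t}\ \sup_{t\in[\tau,2\tau]}\E\Big(\frac{\hat t}{t}-1\Big)^2\ \le\ \frac{C}{I(m,L/\tau)},
\]
where $\hat t$ ranges over estimators based on the histograms at two leaves at distance $t$.
\end{theorem}

For example, take $\tau=1$ and $\sqrt L\le m\le L^{a}$ with $a$ fixed. The optimal root mean squared error is then $L^{-1/4}$ up to a logarithmic factor. With known orthology it would be $O(m^{-1/2})$; see Remark~\ref{R:matched}.

The third result concerns large trees. A binary tree has \emph{depth at most $d$} if each endpoint of each edge is within $d$ edges of a leaf on its own side of that edge. Fix $0<t_-\le t_+$ and $d\ge3$. Let $\mathcal T_n$ be the set of unrooted binary trees with leaves $\{1,\dots,n\}$, depth at most $d$, and edge lengths in $[t_-,t_+]$.

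\begin{theorem}[Number of taxa]\label{T:taxa}
There are $c,C>0$, depending only on $t_-,t_+,d$, such that the following hold for all $n\ge4$, $m\ge1$ and $\lambda\in[1/2,1)$.
\begin{enumerate}
\item[(i)] If $I(m,L)\le c\log n$, then every estimator of the topology from the leaf histograms fails with probability at least $3/4$ on some tree in $\mathcal T_n$.
\item[(ii)] If $I(m,L)\ge C\log n$, then some estimator recovers the topology with probability at least $1-1/n$ on every tree in $\mathcal T_n$.
\end{enumerate}
\end{theorem}

Thus the number of genes required for this class is of order $\log n$ when $L\gg\log^2n$. It is $\sqrt L\exp(\Theta(\log^2 n/L))$ when $\log n\ll L\ll\log^2n$. When $L\ll\log n$, no number of genes is enough.

\bigskip

{\bf Proof idea.} The formula for $I$ has a heuristic explanation. Put $\Lambda=L/t$. In time $t$, a gene of length $x$ changes by about $\sqrt{xt}$. Cut $\ZZ_+$ into windows of this width. The $j$-th window lies near $j^2t$ and holds about $m(j/\Lambda)e^{-j^2/\Lambda}$ genes. Genes in the same window cannot be told apart, so each occupied window should be worth one observation, however crowded it is. For $j\gg\Lambda$, the downward drift $\eps xt$ exceeds the width of the window, and the window should be worth little. The number of occupied windows with $j\le\Lambda$ is of order $I(m,\Lambda)$.

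The estimator follows this picture. The lower bounds must also cover methods that use the exact positions inside the windows. For them we work with the mutual information
\[
\Phi_m(t)=\E\log k_t(\eta_0,\eta_t)=2H(\Gamma)-H(\LL_t),
\]
which is finite, nonnegative and nonincreasing in $t$. The proof has five steps.
\begin{enumerate}
\item We bound the return probabilities of the length process, uniformly in $\lambda$.
\item We deduce that $\Phi_m$ drops by at most $CI(m,L/s)$ between times $s$ and $2s$.
\item We show that such drops control the overlap between two arbitrary trees, and also between two nearby distances.
\item We construct the estimator and prove that it concentrates.
\item We derive the three theorems.
\end{enumerate}

\section{Proof}
\label{sec:proof}

\noindent
{\bf Step 1. Bounding the return probabilities.}

\begin{lemma}\label{L:return}
For all $x\in\ZZ_+$ and $t>0$,
\[
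0\le P_t(x,x)-\gamma(x)\le\frac{3}{\sqrt{(x+1)t}},
\qquad
\sum_{y\ge0}\big(P_t(y,y)-\gamma(y)\big)\le\frac Lt .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:spec} the differences are nonnegative, and their sum is $1/(e^{\eps t}-1)\le L/t$.

Fix $x$ and let $\nu(\xi)=\gamma(x)\sum_{1\le j\le\xi/\eps}\phi_j(x)^2$. We claim that $\nu(\xi)\le3\sqrt{\xi/(x+1)}$. We may assume $\nu(\xi)>0$, so that $\xi\ge\eps$. The polynomial $f=\sum_{1\le j\le\xi/\eps}\phi_j(x)\phi_j$ satisfies
\[
f(x)=\|f\|^2,\qquad \gamma(x)f(x)^2=\nu(\xi)\|f\|^2,\qquad \EE(f)\le\xi\|f\|^2 .
\]
Put $D(y)=|f(y)^2-f(y-1)^2|$. The Cauchy--Schwarz inequality and $\gamma(y)\le\gamma(y-1)$ give
\[
\sum_{y\ge1}\sqrt y\,\gamma(y)D(y)\le 2\|f\|\sqrt{\EE(f)}\le2\sqrt\xi\,\|f\|^2 .
\]
We now telescope in both directions. Since $\gamma(y-1)=\gamma(y)+\eps\gamma(y-1)$,
\[
\gamma(x)f(x)^2=\sum_{y>x}\big[\gamma(y-1)f(y-1)^2-\gamma(y)f(y)^2\big]
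\le\eps\|f\|^2+\sum_{y>x}\gamma(y)D(y).
\]
Also,
\begin{align*}
(x+1)\gamma(x)f(x)^2&=\gamma(0)f(0)^2+\sum_{y=1}^x\big[(y+1)\gamma(y)f(y)^2-y\gamma(y-1)f(y-1)^2\big]\\
&\le\|f\|^2+\sum_{y=1}^xy\gamma(y)D(y).
\end{align*}
Together these yield $\nu(\xi)\le\min\{\eps,1/(x+1)\}+2\sqrt{\xi/(x+1)}$. The minimum is at most $\sqrt{\eps/(x+1)}\le\sqrt{\xi/(x+1)}$, which proves the claim. Finally, by~\eqref{eq:spec},
\[
P_t(x,x)-\gamma(x)=\int_0^\infty te^{-t\xi}\nu(\xi)\,d\xi\le\frac3{\sqrt{(x+1)t}}.\qedhere
\]
\end{proof}

\bigskip
\noindent
{\bf Step 2a. Bounding the mutual information.}
Let $0\le a\le b$ with $b>0$, and put $u=(a+b)/2$. The Markov property and the symmetry of $k_u$ give
$\E[k_u(\eta_0,\eta_u)\mid\eta_0,\eta_a]=k_b(\eta_0,\eta_a)$.
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Phi_m\Big(\frac{a+b}2\Big)\le\E\log k_b(\eta_0,\eta_a).
\end{equation}
The right side is finite because $k_b(\eta,\zeta)\le1/\Gamma(\zeta)$.

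For $V=0$, the next lemma is essentially the second moment bound of~\cite{BH,JWX}. The weight $V$ is what will produce the middle term of $I$.

\begin{lemma}\label{L:MI}
Let $s>0$ and $G(x)=\sum_{r\ge1}r^{-1}\big(P_{2sr}(x,x)-\gamma(x)\big)$. For every $\gamma$-integrable $V:\ZZ_+\to[0,\infty)$,
\[
\Phi_m(s)\le m\sum_x\gamma(x)V(x)+\sum_xe^{-V(x)}G(x).
\]
\end{lemma}

\begin{proof}
Write $\eta_0=\{X_1,\dots,X_m\}$, with the $X_i$ independent and of law $\gamma$. Apply~\eqref{eq:jensen} with $a=0$ and $b=2s$, and then Jensen's inequality again. We obtain
\[
\Phi_m(s)\le m\sum_x\gamma(x)V(x)+\log Z,\qquad Z=\E\Big[e^{-\sum_iV(X_i)}k_{2s}(\eta_0,\eta_0)\Big].
\]
By~\eqref{eq:perm},
\[
Z=\frac1{m!}\sum_{\sigma\in S_m}\ \sum_{x_1,\dots,x_m}\ \prod_{i=1}^me^{-V(x_i)}P_{2s}(x_i,x_{\sigma(i)}).
\]
The inner sum factorizes over the cycles of $\sigma$. In a cycle of length $r$, bound all but one of the factors $e^{-V}$ by $1$. The cycle then contributes at most
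\[
\sum_xe^{-V(x)}P_{2sr}(x,x)\le1+\alpha_r,\qquad \alpha_r:=\sum_xe^{-V(x)}\big(P_{2sr}(x,x)-\gamma(x)\big)\ge0 .
\]
By the exponential formula for permutations, $Z$ is at most the coefficient of $z^m$ in
\[
\exp\Big(\sum_{r\ge1}\frac{1+\alpha_r}{r}z^r\Big)=\frac1{1-z}\exp\Big(\sum_{r\ge1}\frac{\alpha_r}rz^r\Big).
\]
This coefficient is a partial sum of the nonnegative coefficients of the last exponential. Hence $\log Z\le\sum_r\alpha_r/r=\sum_xe^{-V(x)}G(x)$.
\end{proof}

\bigskip
\noindent
{\bf Step 2b. Bounding the information lost when the distance doubles.}

\begin{lemma}\label{L:drop}
For all $m\ge1$ and $0<s<t$,
\[
\Phi_m(s)-\Phi_m(t)\le C\,\lceil\log_2(t/s)\rceil\, I(m,L/s).
\]
\end{lemma}

\begin{proof}
By telescoping, the monotonicity of $\Phi_m$ and~\eqref{eq:scale}, it suffices to treat $t=2s$. Put $\Lambda=L/s$ and $\ell=\log(e+m/\sqrt\Lambda)$. We prove one bound for each term of $I(m,\Lambda)$.

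\emph{The bound $\Lambda$.} Lemma~\ref{L:MI} with $V=0$ and Lemma~\ref{L:return} give
\[
\Phi_m(s)\le\sum_{r\ge1}\frac{L}{2sr^2}\le\Lambda .
\]

\emph{The bound $C\sqrt{\Lambda\ell}$.} Take $R=\lceil L\ell\rceil$ and $V(x)=\eps\max\{x-R,0\}$. Then
\[
m\sum_x\gamma(x)V(x)=m\lambda^{R+1}\le me^{-\ell}\le\sqrt\Lambda .
\]
Lemma~\ref{L:return} gives $G(x)\le6/\sqrt{s(x+1)}$. Splitting the sum at $R$, we get
\[
\sum_xe^{-V(x)}G(x)\le\frac6{\sqrt s}\Big(2\sqrt{R+1}+\frac L{\sqrt R}\Big)\le C\sqrt{\Lambda\ell}.
\]
So $\Phi_m(s)\le C\sqrt{\Lambda\ell}$ by Lemma~\ref{L:MI}.

\emph{The bound $Cm$.} With respect to $\Gamma^{\otimes3}$, the triples $(\eta_0,\eta_s,\eta_{2s})$ and $(\eta_0,\eta_{3s},\eta_{2s})$ have densities $k_s(a,b)k_s(b,b')$ and $k_{2s}(a,b')k_s(b,b')$ at $(a,b,b')$. The relative entropy of the first law with respect to the second is therefore $\Phi_m(s)-\Phi_m(2s)$. Both laws are images, under the same map, of $m$-fold products of the corresponding laws for one gene. By data processing,
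\[
\Phi_m(s)-\Phi_m(2s)\le m\big(\Phi_1(s)-\Phi_1(2s)\big)=m\big(H(N_{2s}\mid N_0)-H(N_s\mid N_0)\big),
\]
where $N_0$ has law $\gamma$. It remains to bound the last difference by a constant. If $s>L$, this follows from $\Phi_1(s)\le\Lambda\le1$. So assume $s\le L$.

An integer-valued variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$; see~\cite{CT}. For the function $f(x)=x$ we have
\[
\E(N_{2s}-N_0)^2=2\langle f,f-P_{2s}f\rangle\le4s\,\EE(f)\le4sL .
\]
Hence $H(N_{2s}\mid N_0)\le H(N_{2s}-N_0)\le\frac12\log(1+sL)+C$.

In the other direction, \eqref{eq:jensen} with $m=1$, $a=0$ and $b=2s$ gives
\[
H(N_s\mid N_0)=H(\gamma)-\Phi_1(s)\ge-\E\log P_{2s}(N_0,N_0)\ge-\log\E P_{2s}(N_0,N_0).
\]
Splitting according to whether $x+1\le L$ shows that $\sum_x\gamma(x)(x+1)^{-1/2}\le3/\sqrt L$. By Lemma~\ref{L:return},
\[
\E P_{2s}(N_0,N_0)\le\frac1L+\frac9{\sqrt{sL}}\le\frac{10}{\sqrt{sL}}.
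\]
Since entropy is also nonnegative, $H(N_s\mid N_0)\ge\frac12\log(1+sL)-C$. This completes the proof.
\end{proof}

\bigskip
\noindent
{\bf Step 3a. Comparing two trees through a small star.}
For probability mass functions $p_1,p_2,q$, the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:three}
1-\|p_1-p_2\|_{TV}=\sum p_1\wedge p_2\ge\frac12\Big(\sum\sqrt{p_1p_2}\Big)^2\ge\frac12e^{-\KL(q\|p_1)-\KL(q\|p_2)} .
\end{equation}
So it is enough to find one law $q$ that is close to both trees. For a finite set $U$, let $Q_U$ be the law of the histograms at the tips of a star whose arms are indexed by $U$ and have length $\delta$.

\begin{lemma}\label{L:star}
Let $T$ be a finite tree with all edge lengths at least $2\delta$. Let $U$ be a set of its vertices, and let $\LL$ be the law of $(\eta_u)_{u\in U}$. Then
\[
\KL(Q_U\|\LL)\le\sum_e\big(\Phi_m(\delta)-\Phi_m(t_e)\big).
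\]
\end{lemma}

\begin{proof}
By data processing we may assume that $U$ contains all the vertices. Then $\LL$ has density $\prod_{e=uv}k_{t_e}(\eta_u,\eta_v)$ with respect to $\Gamma^{\otimes U}$, so
\[
\KL(Q_U\|\LL)=|U|H(\Gamma)-H(Q_U)-\sum_{e=uv}\E_{Q_U}\log k_{t_e}(\eta_u,\eta_v).
\]
Apply the chain rule to $H(Q_U)$, and condition every tip except the first on the center of the star as well. This gives
\[
H(Q_U)\ge H(\Gamma)+(|U|-1)\big(H(\Gamma)-\Phi_m(\delta)\big).
\]
Under $Q_U$, each pair of distinct tips has law $\LL_{2\delta}$. So~\eqref{eq:jensen} gives
\[
\E_{Q_U}\log k_{t_e}(\eta_u,\eta_v)\ge\Phi_m(\delta+t_e/2)\ge\Phi_m(t_e).
\]
The lemma follows because $T$ has $|U|-1$ edges.
\end{proof}

\bigskip
\noindent
{\bf Step 3b. Comparing two nearby distances.}
Theorem~\ref{T:rate} needs a bound that vanishes as the two distances merge. It comes from inequality~\eqref{eq:tur} below, which is the bound of~\cite[(36)]{NH} and is closely related to the thermodynamic uncertainty relation of~\cite{KS}. We include a direct proof.

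\begin{lemma}\label{L:speed}
For $0<s<t<t'$,
\[
\|\LL_t-\LL_{t'}\|_{TV}\le\frac{t'-t}{t-s}\sqrt{\frac{\Phi_m(s)-\Phi_m(t')}8}.
\]
\end{lemma}

\begin{proof}
First forbid insertions in genes of length $R$. The histogram chain is then finite, irreducible and reversible. We keep the same notation for it and call its generator $\mathcal Q$.

For a function $F(a,b)$ of two histograms, let $\mathcal Q$ act on $b$, and let $\int F$ be the integral with respect to $\Gamma^{\otimes2}$. Given $a$ and an unordered pair $\{b,b'\}$, let $\nabla F$ and $\bar F$ be the difference and the average of $F(a,b')$ and $F(a,b)$. Let $\sum^*$ denote the sum over $a$ and $\{b,b'\}$ with weights $\Gamma(a)\Gamma(b)\mathcal Q(b,b')$. Reversibility gives $\int F\,\mathcal QF'=-\sum^*\nabla F\,\nabla F'$ for any two such functions.

Write $k=k_u$ and $\psi=\partial_u\log k$, and let $J(u)=\int k\psi^2$ be the Fisher information. Using $\partial_uk=\mathcal Qk$, we compute
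\begin{align*}
\Phi_m'(u)&=-\sum\nolimits^*\nabla k\,\nabla\log k\le-\sum\nolimits^*(\nabla k)^2/\bar k,\\
J(u)&=\int\psi\,\mathcal Qk=-\sum\nolimits^*\nabla\psi\,\nabla k,\\
J'(u)&=\int\big(2\psi\,\mathcal Q(k\psi)-\psi^2\mathcal Qk\big)=-2\sum\nolimits^*\bar k\,(\nabla\psi)^2 .
\end{align*}
The first line uses that the logarithmic mean is at most the arithmetic mean. The last uses $\nabla(k\psi)=\bar k\nabla\psi+\bar\psi\nabla k$ and $\nabla(\psi^2)=2\bar\psi\nabla\psi$. It follows that
\[
\frac d{du}\Big[\Phi_m(u)+2(u-s)^2J(u)\Big]\le-\sum\nolimits^*\frac{\big(\nabla k+2(u-s)\bar k\nabla\psi\big)^2}{\bar k}\le0 .
\]
Hence, for $u>s$,
\begin{equation}\label{eq:tur}
J(u)\le\frac{\Phi_m(s)-\Phi_m(u)}{2(u-s)^2}.
\end{equation}
Since $\int|\partial_uk|\le\sqrt{J(u)}$, we have $\|\LL_t-\LL_{t'}\|_{TV}\le\frac12\int_t^{t'}\sqrt{J(u)}\,du$. This proves the lemma for the truncated chain.

Now let $R\to\infty$ with $m$ and $\lambda$ fixed. The length process does not explode, so the laws $\LL_u$ and $\Gamma$ converge in total variation. Their entropies converge too. Indeed, let $|\omega|$ be the sum of all lengths in a pair of histograms $\omega$. Its mean is at most $2mL$ for every $R$. Since $-p\log p\le p\sqrt{|\omega|}+e^{-\sqrt{|\omega|}}$ for $p\in[0,1]$, the pairs with $|\omega|>M$ contribute at most
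\[
\frac{2mL}{\sqrt M}+\sum_{|\omega|>M}e^{-\sqrt{|\omega|}}
\]
to $H(\LL_u)$. This tends to $0$ as $M\to\infty$, uniformly in $R$. The same argument applies to $H(\Gamma)$. So $\Phi_m$ converges, and the inequality passes to the limit.
\end{proof}

\bigskip
\noindent
{\bf Step 4. Constructing the estimator.}
We compare smoothed counts of the two histograms, window by window. Quadratic statistics of such counts are used for testing independence in~\cite{JWX}. We use $1-\cos$ in place of the square. This keeps the mean explicit and gives exponential concentration.

\begin{lemma}\label{L:est}
Let $\tau\in[1/L,L]$. There is a function $\hat t$ of two histograms, depending only on $m,\lambda,\tau$, such that under $\LL_t$, for every $t>0$ and $\delta>0$,
\[
\P\big(|\hat t-\min\{t,2\tau\}|\ge\delta\tau\big)\le2\exp\big(-c\,\delta^2I(m,L/\tau)\big).
\]
\end{lemma}

\begin{proof}
\emph{The windows.} Put $\Lambda=L/\tau\ge1$ and $\ell=\log(e+m/\sqrt\Lambda)$, and let
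\[
K=\Big\lceil\min\big\{\Lambda,\sqrt{\Lambda(1+\ell/64)}\big\}\Big\rceil,\qquad w=2\lceil K\tau\rceil .
\]
Then $\sqrt\Lambda\le K\le2\Lambda$ and $K\tau\ge\sqrt{L\tau}\ge1$. Consequently
\begin{equation}\label{eq:params}
2K\tau\le w\le4K\tau,\qquad \eps K\le2/\tau,\qquad \Lambda^{-1/2}\le\eps w\le8,\qquad \eps Kw\le16+\ell/4 .
\end{equation}
For $K\le j<2K$, let $B_j=[jw,(j+1)w]$ and $p_j=w\gamma(jw)$. Since $\lambda\ge e^{-2\eps}$, we have $cp_j/w\le\gamma(x)\le p_j/w$ for integers $x\in B_j$. For the same reason,
\[
mp_j\ge m\,\eps w\,e^{-4\eps Kw}\ge e^{-64}\,\frac{m/\sqrt\Lambda}{e+m/\sqrt\Lambda}\ge c\min\{1,m/\sqrt\Lambda\}.
\]
As $K\ge\sqrt\Lambda$, it follows that
\begin{equation}\label{eq:W}
W:=\sum_j\min\{1,mp_j\}\ge c\min\{K,m\}\ge cI(m,\Lambda).
\end{equation}

\emph{The statistic.} Let $a_j=\min\{1,(mp_j)^{-1/2}\}$ and $f_j(x)=a_j\sin^2(\pi x/w)\mathbf 1_{B_j}(x)$. At any point, at most one $f_j$ is nonzero. Moreover $\|f_j\|^2\le a_j^2p_j=\min\{1,mp_j\}/m$. Define
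\[
S=\sum_j\Big[1-\cos\Big(\sum_{x\in\eta_0}f_j(x)-\sum_{y\in\eta_t}f_j(y)\Big)\Big],
\]
where lengths are counted with multiplicity.

\emph{Its mean.} Let $(X_i,Y_i)$ be the lengths of gene $i$ at the two leaves. These pairs are independent, and each is exchangeable. Put $g_j=e^{\mathrm if_j}-1$. Then
\[
\E e^{\mathrm i(f_j(X_1)-f_j(Y_1))}=1-\tfrac12\E|g_j(X_1)-g_j(Y_1)|^2=1-d_j(t),\qquad d_j(t):=\langle g_j,g_j-P_tg_j\rangle .
\]
Therefore
\[
M(t):=\E S=\sum_j\big[1-(1-d_j(t))^m\big].
\]
We have $0\le d_j(t)\le\|g_j\|^2\le\|f_j\|^2\le1/m$, so $(1-d_j(t))^{m-1}\ge1/e$. By~\eqref{eq:spec} and Jensen's inequality,
\begin{equation}\label{eq:slope}
d_j'(t)=\sum_{r\ge1}|\langle g_j,\phi_r\rangle|^2\,r\eps\,e^{-r\eps t}\ge\EE(g_j)\exp\Big(-t\,\frac{\|Ag_j\|^2}{\EE(g_j)}\Big).
\end{equation}
In particular $M$ is nondecreasing.

We next bound the two quantities in~\eqref{eq:slope}. Over the first $w/2$ steps of $B_j$, the function $g_j$ moves from $0$ to $e^{\mathrm ia_j}-1$, which has modulus at least $a_j/2$. By the Cauchy--Schwarz inequality and~\eqref{eq:params},
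\[
\EE(g_j)\ge Kw\cdot\frac{cp_j}w\cdot\frac{a_j^2}{2w}\ge\frac{c\,a_j^2p_j}\tau .
\]
As a function on $\mathbb R$, $g_j$ is differentiable with $|g_j'|\le Ca_j/w$, and $g_j'$ is Lipschitz with constant $Ca_j/w^2$. Also,
\[
-Ag_j(x)=x\big(g_j(x+1)-2g_j(x)+g_j(x-1)\big)+(\lambda-\eps x)\big(g_j(x+1)-g_j(x)\big).
\]
This vanishes outside $B_j$. On $B_j$ we have $x\le2Kw$, so~\eqref{eq:params} gives
\[
|Ag_j(x)|\le Ca_j(K/w+\eps K)\le Ca_j/\tau .
\]
Thus $\|Ag_j\|^2\le Ca_j^2p_j/\tau^2$. By~\eqref{eq:slope}, $d_j'(t)\ge ca_j^2p_j/\tau$ for $t\le2\tau$. Summing over $j$, we get
\begin{equation}\label{eq:Mprime}
M'(t)\ge cW/\tau\qquad\text{for }0\le t\le2\tau .
\end{equation}

\emph{Its fluctuations.} Let $S^{(i)}$ be the statistic computed without gene $i$, using the same functions $f_j$. Then
\[
|S-S^{(i)}|\le b_i:=\sum_j\big(f_j(X_i)+f_j(Y_i)\big)\le2,\qquad \E b_i^2\le4\sum_j\|f_j\|^2\le\frac{4W}m .
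\]
Let $\mathcal F_i$ be generated by the first $i$ pairs. Since $S^{(i)}$ does not involve pair $i$, the $i$-th increment of the martingale $\E[S\mid\mathcal F_i]$ equals
\[
\E[S-S^{(i)}\mid\mathcal F_i]-\E[S-S^{(i)}\mid\mathcal F_{i-1}].
\]
It is bounded by $4$ in absolute value and has conditional variance at most $4W/m$.

Freedman's inequality~\cite{Freedman} states that a martingale whose increments are bounded by $B$, and whose conditional variances sum to at most $v$, deviates from its starting value by $z$ or more with probability at most $2\exp(-z^2/(2v+2Bz))$. Hence, for every $t$,
\begin{equation}\label{eq:conc}
\P\big(|S-M(t)|\ge z\big)\le2\exp\Big(-\frac{z^2}{8(W+z)}\Big).
\end{equation}

\emph{The estimator.} Let $\hat t$ be the point of $[0,2\tau]$ at which $M$ is closest to $S$. Then $M(\hat t)$ and $M(\min\{t,2\tau\})$ are the projections of $S$ and $M(t)$ onto $[M(0),M(2\tau)]$. By~\eqref{eq:Mprime},
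\[
|\hat t-\min\{t,2\tau\}|\le\frac{C\tau}W\,|S-M(t)| .
\]
For $\delta\le2$, the lemma follows from~\eqref{eq:conc} and~\eqref{eq:W}. For $\delta>2$, the event in the lemma is empty.
\end{proof}

\begin{remark}\label{R:matched}
If orthology is known, compute the statistic for $m=1$ on each gene and average. The average has variance at most $4W/m$, and its mean satisfies~\eqref{eq:Mprime}, where now $W\ge c$. Inverting the mean gives mean squared relative error at most $C/m$ on $[\tau,2\tau]$. So the saturation in Theorem~\ref{T:rate} is caused by the missing orthology.
\end{remark}

\bigskip
\noindent
{\bf Step 5. Deriving the theorems.}

\begin{proof}[Proof of Theorem~\ref{T:overlap}]
Here constants may depend on the two trees. Let $2\delta$ be the length of the shortest edge in either tree, and let $U$ be the leaf set. Lemmas~\ref{L:drop} and~\ref{L:star}, with~\eqref{eq:scale}, give $\KL(Q_U\|\LL^{(i)})\le CI(m,L)$ for $i=1,2$. The lower bound follows from~\eqref{eq:three} and $I(m,L)\ge1$.

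For the upper bound, choose two leaves whose distances in the two trees are $s<t$. If $L<\max\{s,1/s\}$, then $I(m,L)$ is bounded and it suffices to take $C$ large. Otherwise apply Lemma~\ref{L:est} with $\tau=s$, and test whether $\hat t$ exceeds the midpoint of $s$ and $\min\{t,2s\}$. The two error probabilities add up to at most $4e^{-cI(m,L)}$. For any test, this sum is at least $1-\|\LL^{(1)}-\LL^{(2)}\|_{TV}$.

The last assertion holds because $\min\{m,\sqrt L\}\le I(m,L)\le\min\{m,L\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:rate}]
Write $I=I(m,L/\tau)\ge1$. The upper bound follows by integrating the tail bound of Lemma~\ref{L:est}.

For the lower bound, let $0<\delta\le1$. Lemma~\ref{L:speed} with $s=\tau/2$, Lemma~\ref{L:drop} and~\eqref{eq:scale} give
\[
\|\LL_\tau-\LL_{(1+\delta)\tau}\|_{TV}\le C\delta\sqrt I .
\]
Choose $\delta=c/\sqrt I$ so that this is at most $1/2$. Under one of these two laws, any given estimator errs by at least $\delta\tau/2$ with probability at least $1/4$. Its mean squared relative error there is at least $\delta^2/64$.
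\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:taxa}]
Write $I=I(m,L)$. Here constants may depend on $t_-,t_+,d$.

(i) Since $I\ge1$, taking $c$ small lets us assume that $n$ is large. Let $q=\lfloor n/3\rfloor$. Start from a caterpillar with $n-2q$ leaves, and make $q$ of its leaves $v_1,\dots,v_q$ the roots of three-leaf subtrees. The $i$-th subtree is $(a_i,(b_i,c_i))$ or $(b_i,(a_i,c_i))$, according to an independent fair coin. Give all edges length $t_-$. The resulting $2^q$ trees have distinct topologies and depth at most $3$.

Reveal the histograms at all vertices of the caterpillar, including the $v_i$. They are independent of the coins. Given them, the $q$ subtrees, with their coins, are independent. So the probability of guessing every coin is at most $\prod_i(1-o_i/2)$, where $o_i$ is the overlap between the two conditional laws of $(\eta_{a_i},\eta_{b_i},\eta_{c_i})$ given $\eta_{v_i}$.

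Apply Lemmas~\ref{L:drop} and~\ref{L:star} to each version of the $i$-th subtree, with $\delta=t_-/2$ and $U=\{v_i,a_i,b_i,c_i\}$. The two relative entropies sum to at most $C_0I$, for some constant $C_0$. Let $D_i$ be the same sum for the conditional laws given $\eta_{v_i}$. Since $\eta_{v_i}$ has law $\Gamma$ under $Q_U$ and under both versions, the chain rule gives $\E D_i\le C_0I$. By~\eqref{eq:three}, $o_i\ge\frac12e^{-D_i}$.

By Markov's inequality, applied twice, with probability at least $4/5$ at least half of the $D_i$ are at most $10C_0I$. The average success probability is therefore at most
\[
\frac15+\exp\Big(-\frac q8\,e^{-10C_0I}\Big).
\]
This is at most $1/4$ when $I\le(\log n)/(20C_0)$ and $n$ is large.

(ii) Let $\tau=\max\{1,(2d+3)t_+\}$. If $C$ is large, then $L\ge I\ge\tau$, so Lemma~\ref{L:est} applies to every pair of leaves. With probability at least $1-n^2e^{-cI}\ge1-1/n$, all leaf distances truncated at $2\tau$ are estimated with error less than $t_-/4$. Output any $T'\in\mathcal T_n$ whose truncated distances differ from the estimates by less than $t_-/4$. On the event above, the true tree $T$ qualifies, and the truncated distances of $T$ and $T'$ differ by less than $t_-/2$.

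A \emph{short quartet} of $T$ is obtained from an internal edge by choosing a leaf at the smallest number of edges in each of the four subtrees around it. Erd\H os, Steel, Sz\'ekely and Warnow~\cite{ESSW} proved that a binary tree inducing the same split as $T$ on every short quartet of $T$ has the same topology as $T$.

The six distances in a short quartet are at most $\tau$ in $T$. So they are not truncated in either tree, and each changes by less than $t_-/2$ from $T$ to $T'$. Among the three ways to pair the four leaves, the split induced by $T$ has the smallest sum of distances in $T$, by a margin of at least $2t_-$. It therefore has the strictly smallest sum in $T'$ too. By the four-point condition, $T'$ induces the same split. Hence $T'$ has the topology of $T$.
\end{proof}

\end{document}
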